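# Stability of association under strict positive dependence, and the estimation of p-dimensional marginals

Claude

*Autonomous unpublished manuscript*

**Abstract.** Association is usually verified through sign conditions, such as total positivity (the FKG condition), which arbitrarily small changes of the model can destroy. We prove that association itself is stable. Consider a totally positive law on a connected graph whose neighbor covariances stay bounded below under small external fields. It remains associated after the addition of any sufficiently small, smooth interaction with fast enough exponential decay, whatever its signs and order. The threshold does not depend on the number of variables. In particular, at each fixed temperature the FKG inequality holds for sufficiently weakly frustrated Ising ferromagnets. For a stationary totally positive Markov chain with transition density bounded above and below, stability holds exactly when consecutive variables are dependent. At such a chain, under the usual smoothing conditions, no estimator can use association to improve the local asymptotic mean squared error of the kernel estimator of the $p$-dimensional marginal distribution function. At independence, for $p\ge2$, an improvement exists.

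**Keywords:** Association, FKG inequality, Perturbation, Kernel estimator, Mean squared error.

## 1 Introduction and assumptions

Association, introduced in [Esary et al., 1967], is the usual model of positive dependence in nonparametric statistics. Kernel estimation of the marginal distribution function under positive dependence was analyzed by Cai, Roussas [Cai and Roussas, 1998]. Azevedo, Oliveira [Azevedo and Oliveira, 2005] treated the distribution function $F_p$ of $p$ consecutive terms of a stationary associated sequence. For every $p$ they found a mean squared error (MSE) with leading term $\sigma^2(x)/n$.

These papers use positive dependence to bound covariances, but the estimator ignores it. Since association imposes infinitely many inequalities on $F_p$, a better estimator might exist. This leads to a question about association itself: can the law of an associated sequence be moved in every direction, for every $p$, and stay associated? We show that for a large class of laws it can. Throughout, *increasing* means bounded, measurable and coordinatewise nondecreasing.

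**Definition 1.1** A law is *associated* if $\operatorname{Cov}(f,g)\ge0$ for all increasing $f,g$ depending on finitely many coordinates. A finite-dimensional law is *totally positive* (MTP₂) if it has a positive density $\varphi$ with respect to a product measure such that $\varphi(y\vee z)\varphi(y\wedge z)\ge\varphi(y)\varphi(z)$.

**Definition 1.2** Given a $p$-variate distribution function $U$ and bandwidths $h_n>0$, the kernel estimator of $F_p$ is
$$\hat F_{n,p}(x)=\frac1{n-p}\sum_{i=1}^{n-p}U\Big(\frac{x-(X_{i+1},\dots,X_{i+p})}{h_n}\Big).$$

The classical sufficient conditions for association include total positivity [Fortuin et al., 1971], [Karlin and Rinott, 1980] and stochastic monotonicity of each variable in the preceding ones [Barlow and Proschan, 1975]. Other criteria concern Gaussian laws [Pitt, 1982] and monotone dynamics [Harris, 1977], [Herbst and Pitt, 1991].

The first two conditions are fragile. Multiply the density of a Markov chain $(Z_k)$ by $\exp(-\varepsilon\sum Z_kZ_{k+2})$. For every $\varepsilon>0$, the variables $Z_k$ and $Z_{k+2}$ become negatively correlated given $Z_{k+1}$, and both conditions fail. For finitely many finite-valued variables, strict correlation inequalities persist by continuity, but the permitted $\varepsilon$ then depends on the number of variables. We know of no earlier general stability theorem free of this dependence.

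Our main result, Theorem 2.3, is such a theorem. Under assumption (A1) below, which involves only one-variable perturbations, association survives small perturbations of every order. Section 3 verifies (A1) for totally positive laws with uniformly positive neighbor covariances, and for strictly monotone Markov chains. It also obtains the FKG inequality for Ising ferromagnets with small extra couplings of arbitrary sign, with no high or low temperature assumption.

Section 4 answers the statistical question for the Markov chains described below. Efficiency of empirical estimators in unrestricted Markov models is due to Penev [Penev, 1991] and Greenwood, Wefelmeyer [Greenwood and Wefelmeyer, 1995]. What is new here is that the alternatives needed in such arguments are associated.

Let $V$ be a finite connected graph, with distance $\operatorname{dist}$, and let $Z_v$, $v\in V$, be the coordinates on $[-1,1]^V$. For a law $\mu$ and a bounded function $W$, write $\mu^W$ for the law with density proportional to $e^W$ with respect to $\mu$. An *$\eta$-field* is a function $b(z)=\sum_vb_v(z_v)$ in which every $b_v$ is $\eta$-Lipschitz.

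**Assumptions**

**(A1)** $\mu$ is a law on $[-1,1]^V$ and $\delta,\eta\in(0,1]$. For every $\eta$-field $b$, the law $\mu^b$ is associated and
$$\operatorname{Cov}_{\mu^b}(f,Z_v)\ge2\delta\operatorname{Cov}_{\mu^b}(f,Z_w)\tag{1}$$
for all increasing $f$ and all ordered pairs of neighbors $v,w$.

**(A2)** $\{X_n\}_{n\in\mathbb Z}$ is strictly stationary, with law $P$. For a fixed increasing homeomorphism $\zeta:\mathbb R\to(-1,1)$, the sequence $Z_n=\zeta(X_n)$ is a Markov chain of finite order $r$ whose transition density $q$ is bounded above and away from zero.

**(A3)** The finite-dimensional laws of $P$ are MTP₂.

**(A3)′** $r=1$, the derivative $\partial_zq(z,y)$ exists and is bounded, and $\int_t^1\partial_zq(z,y)\,dy\ge c(1-t^2)$ for some $c>0$ and all $z,t$.

**(A4)** $F_p$ has bounded continuous second order partial derivatives, $U$ has mean zero and finite second moments, and $nh_n^4\to0$.

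**Remark 1.3** Condition (A3)′ is a strict form of stochastic monotonicity. The density $q(z,y)=(1+\theta zy)/2$, $0<\theta<1$, satisfies (A2), (A3) and (A3)′.

To measure perturbations we use the Chebyshev polynomials $t_j(z)=\cos(j\arccos z)$. On $[-1,1]$ they satisfy
$$|t_j|\le1,\qquad|t_j'|\le j^2,\qquad2t_it_j=t_{i+j}+t_{|i-j|}.$$
For $k\in\{0,1,\dots\}^V$ put $t_k(z)=\prod_vt_{k_v}(z_v)$ and $S_k=\{v:k_v>0\}$. Let $\tau(S)$ be the least number of edges of a connected subgraph containing $S$. For $W=\sum_kc_kt_k$ and $\Lambda\ge1$ define
$$\|W\|_\Lambda=\max_{u\in V}\ \sum_{k:\,k_u>0}|c_k|\,\Lambda^{1+\tau(S_k)}\prod_v(1+k_v)^4 .$$
This is a size per site, so a bound on it allows $W$ to be of order $|V|$.

**Definition 1.4** Assume (A2). For a bounded function $\phi$ on $[-1,1]^m$, let $P_\phi$ be the limit, as $N\to\infty$, of the laws with density proportional to $\exp\sum_{|k|\le N}\phi(Z_{k+1},\dots,Z_{k+m})$ with respect to $P$. We call $P$ *stably associated* if, for every $m$, there is $\varepsilon_m>0$ such that $P_\phi$ is associated whenever $\|\phi\|_{C^{6m}}\le\varepsilon_m$.

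## 2 Stability of association

We prove the main theorem by removing the sites from the perturbation one at a time. Each removal writes the current law as a mixture of simpler ones, in the spirit of the Hubbard–Stratonovich transformation and of localization schemes [Chen and Eldan, 2022]. The components need not be stochastically ordered, so mixing could create negative covariance. We compensate for this with an extra random field at the removed site. The induction requires a property stronger than association.

**Definition 2.1** Let $\mathcal C_\delta$ be the convex cone generated by the increasing functions and the functions $Z_v-\delta Z_w$, where $(v,w)$ is an ordered pair of neighbors. A law is *$\delta$-associated* if $\operatorname{Cov}(f,g)\ge0$ for all $f,g\in\mathcal C_\delta$.

Write $\operatorname{Lip}_u(\psi)$ for the Lipschitz constant of $\psi$ in $z_u$, and put
$$[\psi]_v=\sum_u\delta^{-\operatorname{dist}(u,v)}\operatorname{Lip}_u(\psi).$$

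**Lemma 2.2** *(i) Under (A1), $\mu^b$ is $\delta$-associated for every $\eta$-field $b$.*

*(ii) If $\nu$ is $\delta$-associated, $f\in\mathcal C_\delta$, $\psi$ is Lipschitz and $v\in V$, then*
$$|\operatorname{Cov}_\nu(f,\psi)|\le\sum_u\operatorname{Lip}_u(\psi)\operatorname{Cov}_\nu(f,Z_u)\le[\psi]_v\operatorname{Cov}_\nu(f,Z_v).\tag{2}$$

**Proof:** For (i), association and (1) cover every pair of generators of which one is increasing. For the other pairs put $C_{vw}=\operatorname{Cov}(Z_v,Z_w)$. Then
$$\operatorname{Cov}(Z_v-\delta Z_w,\,Z_{v'}-\delta Z_{w'})\ge C_{vv'}-\delta C_{wv'}-\delta C_{vw'},$$
and by (1) each subtracted term is at most $C_{vv'}/2$.

The first inequality in (2) is the argument of [Newman, 1980]: both functions $\sum_u\operatorname{Lip}_u(\psi)Z_u\pm\psi$ are increasing. For the second, apply $\operatorname{Cov}_\nu(f,Z_w-\delta Z_{w'})\ge0$ along a shortest path from $v$ to $u$. ∎

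**Theorem 2.3** *Suppose (A1) holds and put $\Lambda=10^8/(\delta\eta^2)$. If $\|W\|_\Lambda\le1$, then $\mu^W$ is $\delta$-associated, and in particular associated.*

**Proof:** Set
$$s=\eta/40,\qquad s'=s/20,\qquad\varepsilon=s/80,\qquad K=8/s'.$$
Let $\omega(0)=1$, $\omega(j)=K(1+j)^4$ for $j\ge1$, and $\omega(k)=\prod_v\omega(k_v)$. For $W=\sum c_kt_k$ put
$$N_u(W)=\sum_{k:\,k_u>0}|c_k|\,\omega(k)\,\delta^{-\tau(S_k)} .$$
Since $|S_k|\le1+\tau(S_k)$ and $\Lambda\ge K/(\delta\varepsilon)$, we have $N_u(W)\le\varepsilon\|W\|_\Lambda$. The theorem is therefore the case $D=V$ of the following claim.

*Claim.* Let $D\subset V$. Suppose $W$ depends only on the coordinates in $D$, with $N_u(W)\le\varepsilon$ for all $u$. Suppose $b$ is an $\eta$-field depending only on the coordinates outside $D$. Then $\mu^{b+W}$ is $\delta$-associated.

We use induction on $|D|$. For $D=\emptyset$ this is Lemma 2.2(i). Otherwise fix $v\in D$ and write $W=W'+W''$, where $W''$ collects the terms with $k_v>0$. Then $N_u(W)=N_u(W')+N_u(W'')$, and $\nu=\mu^{b+W'}$ is $\delta$-associated by induction.

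*Step 1: expanding $e^{W''}$.* For $\Psi=\sum c_kt_k$ define
$$M(\Psi)=\sum_k|c_k|\,\omega(k)\,\delta^{-\tau(S_k\cup\{v\})},$$
and let $M_u(\Psi)$ be the same sum restricted to $k_u>0$.

The product $t_kt_l$ is a convex combination of functions $t_m$ with $m\le k+l$. The weight $\omega$ is nondecreasing and submultiplicative. The function $S\mapsto\tau(S\cup\{v\})$ is nondecreasing and subadditive. Hence
$$M(\Psi\Psi')\le M(\Psi)M(\Psi'),\qquad M_u(\Psi\Psi')\le M_u(\Psi)M(\Psi')+M(\Psi)M_u(\Psi').\tag{3}$$
From the definitions and $|t_j'|\le j^2$,
$$\sup|\Psi|\le M(\Psi),\qquad[\Psi]_v\le M(\Psi),\qquad N_u(\Psi)\le M_u(\Psi).\tag{4}$$
Also $M(W'')=N_v(W)\le\varepsilon$ and $M_u(W'')=N_u(W'')$.

Write
$$e^{W''}=1+\sum_{j\ge0}t_j(z_v)R_j,$$
where each $R_j$ depends only on the coordinates in $D\setminus\{v\}$. Applying (3) to the exponential series gives, for $u\ne v$,
$$\sum_j\omega(j)M(R_j)\le2\varepsilon,\qquad\sum_j\omega(j)M_u(R_j)\le2N_u(W''),\qquad M_u(R_0)\le2\varepsilon N_u(W'').\tag{5}$$
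The last bound holds because $W''$ has no term with $k_v=0$, so only its powers of order at least two contribute to $R_0$.

*Step 2: the mixture.* Let $\xi=(\sigma,\sigma',J)$ have independent components, where $\sigma,\sigma'$ are uniform signs and $\Pr(J=j)=1/(j(j+1))$ for $j\ge1$. Put
$$A_\xi=1+s\sigma z_v+s'\sigma'\frac{t_J(z_v)}{J^2},\qquad B_\xi=1+R_0+\sigma'\frac{J^3(J+1)}{s'}R_J .$$
Averaging over the signs and then over $J$ gives
$$E_\xi(A_\xi B_\xi)=1+R_0+\sum_{j\ge1}t_j(z_v)R_j=e^{W''}.\tag{6}$$

Since $j^3(j+1)/s'\le\omega(j)/8$, the bounds (5) yield, for every value of $\xi$,
$$M(B_\xi-1)\le2\varepsilon,\qquad M_u(B_\xi-1)\le\tfrac12N_u(W'').$$
By (3) and the logarithmic series,
$$M_u(\log B_\xi)\le\frac{M_u(B_\xi-1)}{1-2\varepsilon}\le N_u(W'').$$
Consequently
$$N_u(W'+\log B_\xi)\le N_u(W)\le\varepsilon\quad\text{for all }u.$$
Thus $v$ has been removed from the perturbation without increasing its size at any site.

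The function $\log A_\xi$ depends only on $z_v$, and its Lipschitz constant is at most $(s+s')/(1-s-s')\le\eta$. By induction, every law
$$\nu_\xi=\mu^{(b+\log A_\xi)+(W'+\log B_\xi)}$$
is $\delta$-associated. Its density with respect to $\nu$ is $A_\xi B_\xi/m_\xi$, where $m_\xi=E_\nu(A_\xi B_\xi)$. By (6),
$$\mu^{b+W}=\sum_\xi\pi(\xi)\,\nu_\xi,\qquad\pi(\xi)\propto\Pr(\xi)\,m_\xi .$$

*Step 3: the covariance created by mixing.* Write
$$A_\xi B_\xi=1+s\sigma z_v+\rho_\xi,\qquad\rho_\xi=s'\sigma'\frac{t_J(z_v)}{J^2}+A_\xi(B_\xi-1).$$
From (4) we get $[\rho_\xi]_v\le s'+4\varepsilon=s/10$ and $|m_\xi-1|\le2s\le1/20$.

For $f\in\mathcal C_\delta$ put $a(f)=\operatorname{Cov}_\nu(f,Z_v)\ge0$. By (2), $|\operatorname{Cov}_\nu(f,\rho_\xi)|\le s\,a(f)/10$. Hence
$$E_{\nu_\xi}f-E_\nu f=\frac{\operatorname{Cov}_\nu(f,A_\xi B_\xi)}{m_\xi}=s\,a(f)\,\big(\sigma+e_f(\xi)\big),\qquad|e_f(\xi)|\le\tfrac3{19}<\tfrac14 .$$
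The bound on $m_\xi$ also gives $|E_\pi\sigma|\le1/19$.

Let $f,g\in\mathcal C_\delta$. Their covariance under each $\nu_\xi$ is nonnegative, so the total covariance formula gives
$$\begin{aligned}\operatorname{Cov}_{\mu^{b+W}}(f,g)&\ge s^2a(f)a(g)\operatorname{Cov}_\pi(\sigma+e_f,\,\sigma+e_g)\\&\ge s^2a(f)a(g)\Big(1-\frac1{19^2}-\frac14-\frac14-\frac1{16}\Big)\ge0 .\end{aligned}$$
This proves the claim. ∎

**Remark 2.4** An exponential weight in $\|W\|_\Lambda$ is unavoidable. In the zero-field Ising chain with coupling $\beta$, add the single term $-\varepsilon Z_0Z_R$. The covariance of $Z_0$ and $Z_R$ then has the sign of $(\tanh\beta)^R-\tanh\varepsilon$.

**Remark 2.5** For nondegenerate binary variables, (A1) is also necessary. Let $\mu$ live on $\{-1,1\}^V$, with all one-site conditional probabilities at least $c>0$. Suppose $\mu^W$ is associated whenever $\|W\|_\Lambda\le1$.

Take $\nu=\mu^b$ for an $\eta$-field $b$, and let bars denote centering under $\nu$. Let $\nu'$ have density proportional to $1-2\delta\bar Z_w/\bar Z_v$ with respect to $\nu$. If $\delta,\eta$ are small in terms of $c$ and $\Lambda$, both $\nu$ and $\nu'$ are associated. The variable $\bar Z_v$ is still centered under $\nu'$, so $\operatorname{Cov}_{\nu'}(f,Z_v)$ is a positive multiple of $\operatorname{Cov}_\nu(f,Z_v-2\delta Z_w)$. This gives (1).

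## 3 Stably associated fields and sequences

We now verify (A1), first for totally positive laws and then for Markov chains. We use the following facts from [Karlin and Rinott, 1980]. An MTP₂ law is associated. It remains MTP₂ under marginalization, conditioning on coordinates and addition of a field. Conditional expectations of increasing functions, given some of the coordinates, are increasing.

The next inequality is of the type proved for Ising spins in [Graham, 1982].

**Lemma 3.1** *For an MTP₂ law on $[-1,1]^V$ and increasing $f$,*
$$\operatorname{Cov}(f,Z_v)\ge\tfrac14\operatorname{Cov}(Z_v,Z_w)\operatorname{Cov}(f,Z_w).$$

**Proof:** The functions $G=E(f\mid Z_w)$ and $H=E(Z_v\mid Z_w)$ are increasing in $Z_w$. Conditional association gives $\operatorname{Cov}(f,Z_v)\ge\operatorname{Cov}(G,H)$. It remains to show that
$$4\operatorname{Cov}(G,H)\ge\operatorname{Cov}(G,Z_w)\operatorname{Cov}(H,Z_w).$$
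Both sides are bilinear in $(G,H)$, so we may take $G,H$ to be indicators of upper half-lines, with probabilities $\alpha\le\alpha'$. The left side is then $4\alpha(1-\alpha')$. The right side is at most $2\alpha(1-\alpha)\cdot2\alpha'(1-\alpha')$. ∎

**Theorem 3.2** *Let $\mu$ be MTP₂ on $[-1,1]^V$ and let $\gamma,\eta\in(0,1]$. Suppose $\operatorname{Cov}_{\mu^b}(Z_v,Z_w)\ge\gamma$ for all neighbors $v,w$ and all $\eta$-fields $b$. Put $\Lambda=10^9/(\gamma\eta^2)$. If $\|W\|_\Lambda\le1$, then $\mu^W$ is $(\gamma/8)$-associated.*

**Proof:** By Lemma 3.1, (A1) holds with $\delta=\gamma/8$. Apply Theorem 2.3. ∎

To check the hypothesis it is enough to bound a conditional covariance. Indeed, for an MTP₂ law and any $S\subset V$,
$$\operatorname{Cov}(Z_v,Z_w)\ge E\operatorname{Cov}(Z_v,Z_w\mid Z_u,\,u\in S).\tag{7}$$

**Remark 3.3** Let $X$ be a stationary Gaussian AR(1) sequence with positive coefficient, and $Z_k=\tanh X_k$. Theorem 3.2 applies to $(Z_1,\dots,Z_N)$ uniformly in $N$. In fact $\mu^b$ lies stochastically between the two laws tilted by $\exp(\pm\eta\sum X_k)$, under which each $X_k$ is translated by $O(\eta)$. So the means of $Z_v$ and $(1+Z_v)(1+Z_w)$, and hence the covariances, change by $O(\eta)$.

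Consider next spins $Z_v=\pm1$ on $\mathbb Z^d$, with formal weight
$$\exp\Big(\beta\sum_{v\sim w}Z_vZ_w+h\sum_vZ_v+\sum_{A\text{ finite}}J_A\prod_{v\in A}Z_v\Big).$$
The couplings $J_A$ may have any sign. Part (ii) below extends to these models the uniqueness criterion of [Lebowitz and Martin-Löf, 1972].

**Theorem 3.4** *For every $d\ge1$, $\beta>0$ and $h_0>0$ there is $\Lambda$ such that the following holds whenever $|h|\le h_0$ and $\sup_v\sum_{A\ni v}|J_A|\Lambda^{1+\tau(A)}\le1$.*

*(i) The Gibbs measure in any box, with any boundary condition, is associated. So is every extremal Gibbs measure on $\mathbb Z^d$.*

*(ii) There are a stochastically greatest and a stochastically least Gibbs measure. If $(J_A)$ is translation invariant, the Gibbs measure is unique for all but countably many $h\in[-h_0,h_0]$.*

**Proof:** Consider the nearest neighbor model in a box $V$, with fields bounded by $h_0+2d\beta+2$. Given all other spins, two neighbors have covariance at least $\gamma=\gamma(d,\beta,h_0)>0$. By (7), Theorem 3.2 applies with $\eta=1$ to every such model whose fields are bounded by $h_0+2d\beta+1$. Put $\delta=\gamma/8$.

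Freezing the spins outside $V$ turns the term indexed by $A$ into a term supported on $A\cap V$. Projecting a connected subgraph onto the box shows that $\tau(A\cap V)$, computed in $V$, is at most $\tau(A)$. Also $16^{|A|}\le16^{1+\tau(A)}$. So for large $\Lambda$ every Gibbs measure in a box is $\delta$-associated. Extremal Gibbs measures are weak limits of these [Georgii, 1988, Theorem 7.12], and weak limits preserve association. This proves (i).

Let $\partial V$ be the set of sites of $V$ with a neighbor outside. Define $\mu_V^+$ by deleting all interactions that leave $V$ and adding the field $2d\beta+1$ on $\partial V$. Its exponent differs from that of any given boundary condition by
$$H=\sum_{v\in\partial V}c_vZ_v-\Psi,\qquad c_v\ge1,\qquad\operatorname{Lip}_u(\Psi)\le\Lambda^{-1-\operatorname{dist}(u,\partial V)}.$$
Every law obtained by interpolating linearly between the two exponents is $\delta$-associated. Under any of them, apply (2), comparing each $u$ with a nearest site of $\partial V$. For increasing $f$ and large $\Lambda$,
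$$|\operatorname{Cov}(f,\Psi)|\le\Lambda^{-1}\sum_{u\in\mathbb Z^d}(\delta\Lambda)^{-|u|_1}\sum_{v\in\partial V}\operatorname{Cov}(f,Z_v)\le\sum_{v\in\partial V}\operatorname{Cov}(f,Z_v).$$
Hence $\operatorname{Cov}(f,H)\ge0$. This is the derivative of $Ef$ along the interpolation, so $\mu_V^+$ dominates the Gibbs measure in $V$ for every boundary condition.

Any limit point of $\mu_V^+$ as $V\uparrow\mathbb Z^d$ is a Gibbs measure, and is therefore the greatest one. The least is obtained in the same way.

If $(J_A)$ is translation invariant, so are these two measures. The pressure is convex in $h$, and where it is differentiable all translation invariant Gibbs measures have the same mean spin [Georgii, 1988, Chapter 16]. Stochastically ordered measures with equal one-site marginals coincide, which proves (ii). ∎

We turn to sequences satisfying (A2). Take $m\ge r$, put $Y_k=(Z_{k+1},\dots,Z_{k+m})$, and define
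$$\Gamma(\phi,\psi)=\sum_{k\in\mathbb Z}\operatorname{Cov}\big(\phi(Y_0),\psi(Y_k)\big).$$
The $m$-th power of the operator $g\mapsto E(e^{\phi(Y_1)}g(Y_1)\mid Y_0=\cdot\,)$ has a kernel bounded above and away from zero. The operator therefore has a simple dominant eigenvalue $\lambda_\phi$ and a spectral gap, and its leading eigenelements are analytic in $\phi$ [Birkhoff, 1957], [Hennion and Hervé, 2001].

We use the standard consequences. The limit $P_\phi$ exists and satisfies (A2), and $(P_\phi)_\psi=P_{\phi+\psi}$. As $\|\phi\|_\infty\to0$, the density of $(Z_1,\dots,Z_n)$ under $P_\phi$ relative to $P$ is, uniformly in $n$,
$$\exp\Big(\sum_{k=0}^{n-m}\phi(Y_k)-n\log\lambda_\phi+O(\|\phi\|_\infty)\Big).\tag{8}$$
Moreover, for bounded $\psi$,
$$\log\lambda_\phi=E\phi+\tfrac12\Gamma(\phi,\phi)+O(\|\phi\|_\infty^3),\qquad E_{P_\phi}\psi=E\psi+\Gamma(\phi,\psi)+O(\|\phi\|_\infty^2).\tag{9}$$

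**Theorem 3.5** *Suppose (A2) holds.*

*(i) Under (A3), $P$ is stably associated if and only if $X_1$ and $X_2$ are not independent.*

*(ii) Under (A3)′, $P$ is stably associated.*

*In both stable cases, $P_\phi$ is again stably associated for every $\phi$ on $[-1,1]^m$ with sufficiently small $C^{6m}$ norm.*

**Proof:** Let $\mu$ be the law of $(Z_1,\dots,Z_N)$, indexed by a path. Suppose first that (A1) holds with $\delta,\eta$ independent of $N$.

The Chebyshev coefficients of $\phi$ are the cosine coefficients of $\phi(\cos\theta_1,\dots,\cos\theta_m)$. Six integrations by parts in each variable with $k_v>0$ bound them by $C_m\|\phi\|_{C^{6m}}\prod_v(1+k_v)^{-6}$. So the sum $W$ of the translates of $\phi$ has $\|W\|_\Lambda\le1/2$ when $\|\phi\|_{C^{6m}}\le\varepsilon_m$, with $\varepsilon_m$ independent of $N$. By Theorem 2.3 and passage to the limit, $P_{\phi+\psi}$ is associated for any two such functions, of any orders. This gives the stability of both $P$ and $P_\phi$. It remains to check (A1), and the converse in (i).

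*(i), dependent case.* Associated variables that are uncorrelated are independent [Lehmann, 1966], so $\gamma=\operatorname{Cov}(Z_1,Z_2)>0$. By (A2), the multistep transition densities of the $r$-blocks converge uniformly to a stationary density that is bounded below. Hence there is $R$, independent of $N$ and $v$, such that
$$\operatorname{Cov}_\mu\big(Z_v,Z_{v+1}\mid Z_k,\ |k-v|>R\big)\ge3\gamma/4 .$$
An $\eta$-field changes this conditional law by a density between $e^{-2\eta(2R+1)}$ and $e^{2\eta(2R+1)}$. For small $\eta$ the conditional covariance stays above $\gamma/2$. Now (7) and Lemma 3.1 give (A1).

*(i), independent case.* Let $e=EZ_1$ and $\chi=(Z_1-e)(Z_2-e)$, so that $E\chi=0$. By (9),
$$\operatorname{Cov}_{P_{-\theta\chi}}(Z_1,Z_2)\le-\theta\,\Gamma(\chi,\chi)+O(\theta^2).$$
It suffices to show that $\Gamma(\chi,\chi)>0$. Condition on all $Z_k$ with $k\notin(r+2)\mathbb Z$. The remaining variables become independent, with uniformly bounded densities. A sum of $n$ consecutive translates of $\chi$ is affine in them, with slopes $Z_{k-1}+Z_{k+1}-2e$ away from the ends. Its expected conditional variance is therefore at least a positive multiple of $n$.

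*(ii).* Let $Q$ be the transition operator. Under $\mu^b$ the variables form a Markov chain with transition densities
$$q_k(z,y)=\frac{q(z,y)\rho_{k+1}(y)}{Q\rho_{k+1}(z)},\qquad\rho_N=e^{b_N},\quad\rho_k=e^{b_k}Q\rho_{k+1}.$$
By Birkhoff's inequality, $\operatorname{osc}\log Q\rho\le\kappa\operatorname{osc}\log\rho$ for some $\kappa<1$. So $\operatorname{osc}\log\rho_k\le2\eta/(1-\kappa)$, and both $q_k-q$ and $\partial_zq_k-\partial_zq$ are $O(\eta)$. The second difference integrates to zero in $y$, so its integral over $[t,1]$ is $O(\eta(1-t^2))$.

For small $\eta$, then, all $q_k$ satisfy the bounds in (A2) and (A3)′ with uniform constants, and the initial density is bounded above and below. The chain is stochastically monotone. It is therefore associated, and $E(f\mid Z_1,\dots,Z_k)$ is increasing for increasing $f$ [Barlow and Proschan, 1975].

Write $(Z,Y)=(Z_v,Z_{v+1})$, and let $g$ be $Z-2\delta Y$ or $Y-2\delta Z$. The derivative of $H(z)=E(Y\mid Z=z)$ lies between two positive constants. For small $\delta$, $E(g\mid Z)$ is thus increasing, and so is $E(g\mid Z_1,\dots,Z_{v-1})$. By the total covariance formula, (1) will follow if $\operatorname{Cov}(1_A,g)\ge0$ for every upper set $A\subset[-1,1]^2$, conditionally on $Z_1,\dots,Z_{v-1}$.

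Work under this conditioning. Let $G(z)$ be the probability of $A$ given $Z=z$, and put $\alpha=EG(Z)$. For the second choice of $g$,
$$\operatorname{Cov}(1_A,Y-2\delta Z)\ge\operatorname{Cov}\big(G(Z),H(Z)-2\delta Z\big)\ge0 .$$

For the first choice, (A2) and (A3)′ show that the log-odds of $\{Y>t\}$ given $Z=z$ increase in $z$ at a rate bounded below. The sections of $A$ also increase with $z$. So for $z'-z\ge1$,
$$G(z')-G(z)=G(z')(1-G(z))-G(z)(1-G(z'))\ge c\,G(z')(1-G(z)).$$
Write $\operatorname{Cov}(G(Z),Z)$ in terms of two independent copies of $Z$ and use the monotonicity of $G$. This gives
$$\operatorname{Cov}(1_A,Z)\ge c\,E\big(G;\,Z>\tfrac12\big)\,E\big(1-G;\,Z<-\tfrac12\big)\ge c'\alpha(1-\alpha).$$
Since $\operatorname{Cov}(1_A,Y)\le2\alpha(1-\alpha)$, any $\delta\le c'/4$ works. ∎

## 4 The behavior of the local mean square error

We return to the estimation of $F_p(x)$ at a fixed $x\in\mathbb R^p$, assuming (A2) and (A4) throughout. Any estimator can be beaten at a single law, so, following [Hájek, 1972], we compare estimators along laws at distance $n^{-1/2}$ from $P$. Let $1_x$ be the indicator of $\{X_1\le x_1,\dots,X_p\le x_p\}$. Then $\sigma^2(x)=\Gamma(1_x,1_x)$ is the constant found by Azevedo and Oliveira.

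**Definition 4.1** For a polynomial $\phi$ in finitely many of the $Z_k$, put $P_n=P_{\phi/\sqrt n}$. Call $\phi$ *feasible* if $P_n$ is associated for all large $n$. The *local MSE* of estimators $T_n=T_n(X_1,\dots,X_n)$ is
$$\mathcal R(T,\phi)=\limsup_{n\to\infty}\ n\,E_{P_n}\big(T_n-E_{P_n}1_x\big)^2 .$$

Put $\Delta_n(\psi)=n^{-1/2}\sum_{k=0}^{n-m}(\psi(Y_k)-E\psi)$. By uniform ergodicity, under $P$ these variables are jointly asymptotically normal with covariance $\Gamma$, and $E\Delta_n(\psi)^2\le C_mE\psi^2$. Each of their exponential moments is bounded, uniformly in $n$ and in $|\psi|\le1$. By (8) and (9), the likelihood ratio of the sample is
$$\frac{dP_n}{dP}=\exp\big(\Delta_n(\phi)-\tfrac12\Gamma(\phi,\phi)+O(n^{-1/2})\big).\tag{10}$$

**Lemma 4.2** *Under $P$, $\sqrt n(\hat F_{n,p}(x)-F_p(x))-\Delta_n(1_x)\to0$ in $L^2$. Moreover $\mathcal R(\hat F,\phi)=\sigma^2(x)$ for every $\phi$.*

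**Proof:** By (A4) the bias is $O(h_n^2)=o(n^{-1/2})$. The summand defining $\hat F_{n,p}(x)$ tends to $1_x$ in $L^2$, which gives the first assertion.

By (9) and (10), the normalized error under $P_n$ converges in law to $N(0,\sigma^2(x))$. Under $P$, this error and the likelihood ratio have bounded moments of all orders. So the second moment under $P_n$ converges too. ∎

**Theorem 4.3** *Let $P$ be stably associated. If $\mathcal R(T,\phi)\le\sigma^2(x)$ for every feasible $\phi$, then*
$$\sqrt n\,\big(T_n-\hat F_{n,p}(x)\big)\to0\quad\text{in }P\text{-probability},$$
*and $\mathcal R(T,\phi)=\sigma^2(x)$ for every $\phi$.*

**Proof:** By stability every polynomial is feasible. By association, $\sigma^2=\sigma^2(x)\ge F_p(x)(1-F_p(x))>0$.

Taking $\phi=0$ shows that $S_n=\sqrt n(T_n-F_p(x))$ is tight under $P$. Choose polynomials $\phi_j$ in $Z_1,\dots,Z_p$ converging to $1_x$ in $L^2$. Every subsequence has a further subsequence along which
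$$\big(S_n,\Delta_n(1_x),\Delta_n(\phi_1),\Delta_n(\phi_2),\dots\big)$$
converges in law, say to $(S,N,N_1,N_2,\dots)$. Here $N_j\to N$ in $L^2$.

Apply the hypothesis to $t\phi_j$, for real $t$. By (9), (10) and Fatou's lemma,
$$E\Big[\big(S-t\,\Gamma(\phi_j,1_x)\big)^2e^{tN_j-t^2\Gamma(\phi_j,\phi_j)/2}\Big]\le\sigma^2 .$$
Letting $j\to\infty$ and using Fatou's lemma again,
$$E\Big[(S-t\sigma^2)^2e^{tN-t^2\sigma^2/2}\Big]\le\sigma^2\qquad\text{for all }t\in\mathbb R .$$

Thus $S$ is a randomized estimator of the mean of an observation with law $N(t\sigma^2,\sigma^2)$, and it is nowhere worse than the observation $N$ itself. If $S\ne N$ with positive probability, then $E((S+N)/2\mid N)$ is strictly better than $N$, by strict convexity. This contradicts the admissibility of a normal observation for its mean [Blyth, 1951].

Hence $S=N$, and $S_n-\Delta_n(1_x)\to0$ in probability. Lemma 4.2 gives the first assertion. Fatou's lemma and (10) then give $\mathcal R(T,\phi)\ge\sigma^2$. ∎

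Independence lies on the boundary of the associated model, and there the conclusion fails. Let $F$ be the one-dimensional marginal distribution function and $F_n$ its empirical version.

**Theorem 4.4** *Let the $X_n$ be independent under $P$, and let $p\ge2$. Then*
$$T_n=\max\Big\{\hat F_{n,p}(x),\ \prod_{i=1}^pF_n(x_i)\Big\}$$
*satisfies $\mathcal R(T,\phi)<\sigma^2(x)$ for every feasible $\phi$.*

**Proof:** Expand $1_x$ in products of the centered indicators $1_{\{X_i\le x_i\}}-F(x_i)$. Write $1_x=F_p(x)+\psi+\chi$, where $\psi$ is the linear part and $\chi$ contains the terms of order at least two. Products with different index sets are orthogonal, so
$$\Gamma(\psi,\chi)=0,\qquad\Gamma(\chi,\chi)\ge\prod_iF(x_i)(1-F(x_i))>0 .$$
Linearizing $\prod_iF_n(x_i)$ gives
$$\sqrt n\,(T_n-F_p(x))=\Delta_n(\psi)+\max\{\Delta_n(\chi),0\}+o_P(1).$$

If $\phi$ is feasible, association gives $E_{P_n}1_x\ge\prod_iP_n(X_i\le x_i)$. By (9) this implies $a=\Gamma(\chi,\phi)\ge0$.

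Under $P_n$ the normalized error of $T_n$ converges in law to $N'+\max\{N'',-a\}$. Here $N',N''$ are independent centered normal variables with variances $\Gamma(\psi,\psi)$ and $\Gamma(\chi,\chi)$. Moments converge as in Lemma 4.2, so
$$\mathcal R(T,\phi)=\Gamma(\psi,\psi)+E\max\{N'',-a\}^2<\sigma^2(x).\qquad∎$$

**Remark 4.5** Totally positive alternatives alone cannot yield Theorem 4.3. Let $P$ be a first order chain satisfying (A3), let $p=3$ and $I_i=1_{\{X_i\le x_i\}}$, and put
$$\chi=\big(I_1-E(I_1\mid X_2)\big)\,I_2\,\big(I_3-E(I_3\mid X_2)\big).$$
By the Markov property, $\chi$ is orthogonal to its other translates and to every function of two consecutive variables. Hence $\Gamma(\chi,1_x-\chi)=0$ and $\Gamma(\chi,\chi)>0$.

If $P_n$ is MTP₂ for large $n$, conditional association and (8) give $E_{P_n}\chi\ge-O(1/n)$, so $\Gamma(\chi,\phi)\ge0$. By the preceding computation,
$$\hat F_{n,3}(x)+n^{-1/2}\max\{-\Delta_n(\chi),0\}$$
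has local MSE below $\sigma^2(x)$ along all such alternatives. This competitor is built for the given $P$, which Theorem 4.3 allows.

Say that the kernel estimator is *improvable at $P$* if some $T$ has $\mathcal R(T,\phi)\le\sigma^2(x)$ for all feasible $\phi$, with strict inequality for at least one. Theorems 3.5, 4.3 and 4.4 give the following.

**Corollary 4.6** *Suppose (A2) with $r=1$, (A3) and (A4) hold. For every $p\ge2$ and $x\in\mathbb R^p$, the kernel estimator of $F_p(x)$ is improvable at $P$ if and only if the variables $X_n$ are independent.*
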